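# A sharp threshold for the relaxed Halpern algorithm on level sets without a common point

Claude

*Autonomous unpublished manuscript*

**Abstract**

The relaxed Halpern algorithm of He, Zhao and Luo converges strongly when finitely many convex level sets have a common point. We determine how far convergence extends beyond this assumption. Let $c$ be a twice continuously differentiable convex function on $\mathbb R^d$, $d\ge2$, which takes a negative value and has a bounded zero level set, and let the constraints be copies of $c$ under similarities. If $c\nabla^2c+\nabla c\otimes\nabla c\le2\|\nabla c\|^2I$ wherever $c>0$, then the algorithm with nonincreasing Halpern parameters converges for every finite family of copies. Otherwise, one sweep through suitable copies approximates any continuous map of an interval, and every choice of Halpern parameters gives oscillating or chaotic iterates for some family. For ellipsoids given by their quadratic equations, the two cases are separated by the axis ratio $\sqrt{2+\sqrt3}=1.9318\ldots$. Up to this ratio, convergence holds in every Hilbert space and the parameters need not be monotone. At ratios arbitrarily close above it, three congruent ellipsoids in $\mathbb R^3$ make the algorithm diverge from almost every initial guess. Using another smooth function of the quadratic form as the convex constraint can restore convergence exactly for the ratios below $1+\sqrt2$.

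**MSC:** 47H09; 65J15; 90C25

**Keywords:** subgradient projection; Halpern iteration; inconsistent feasibility problem; ellipsoid; chaos

## 1 Introduction

Let $c_1,\dots,c_m$ be differentiable convex functions on a real Hilbert space $H$, with nonempty level sets $C^i=\{x:c_i(x)\le0\}$, and put $C=\bigcap_{i=1}^mC^i$. The projection onto a level set seldom has a formula. A standard substitute, used by Polyak [1], Censor and Lent [2] and Fukushima [3], projects $x$ onto $\{y:c(x)+\langle\nabla c(x),y-x\rangle\le0\}$. This defines the subgradient projector

$$G_cx=x-\frac{c(x)}{\|\nabla c(x)\|^2}\nabla c(x)\quad\text{if }c(x)>0,\qquad G_cx=x\quad\text{if }c(x)\le0.\tag{1.1}$$

He, Zhao and Luo [4] combined it with Halpern's iteration:

$$x^{n+1}=\lambda_nu+(1-\lambda_n)Tx^n,\qquad T=G_{c_m}\cdots G_{c_1},\tag{1.2}$$

where

$$\lambda_n\in(0,1),\qquad\lambda_n\to0,\qquad\sum_n\lambda_n=\infty.\tag{1.3}$$

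They proved that $x^n\to P_Cu$ in norm whenever $C\ne\emptyset$ and the gradients are bounded on bounded sets.

One often does not know in advance whether $C$ is nonempty. With exact projections onto bounded sets, this does not affect convergence. The product $P_{C^m}\cdots P_{C^1}$ is nonexpansive and has a fixed point (see Gubin *et al.* [5]), so its Halpern iterates converge for nonincreasing parameters by Wittmann's theorem [6]. The inconsistent case is surveyed by Censor and Zaknoon [7]. The counterexample of Cominetti *et al.* [8] for exact projections concerns a further limit, in which a relaxation parameter tends to zero.

Less is known about subgradient projections. Irregular oscillations appear in the experiments of Butnariu *et al.* [9]. Bauschke *et al.* [10] observed divergence for $c(x)=x^2+1$, whose level set is itself empty. In [11] they studied nonexpansiveness of $G_c$ and characterized it on the real line by $cc''\le(c')^2$. Nonexpansiveness is an evident sufficient condition for applying [6]. We know of no earlier result showing that it is necessary for convergence, or deciding which ellipsoids allow convergence when $C=\emptyset$.

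The purpose of this paper is to settle these two questions for smooth bounded constraints. Consider all finite families of similar copies of one such constraint in $\mathbb R^d$, $d\ge2$. Either $G_c$ is nonexpansive, or the mappings $T$ approximate arbitrary one-dimensional dynamics, and then no choice of $(\lambda_n)$ in (1.3) guarantees convergence. For a quadratic constraint, the first case occurs exactly when the ratio of the longest to the shortest axis of the ellipsoid is at most

$$\rho_*=\sqrt{2+\sqrt3}=\sqrt{3/2}+\sqrt{1/2}.$$

The ellipsoid in [4, Example 4.1] has semiaxes $2,3,4$. It therefore lies just on the chaotic side.

Two devices in our construction are borrowed. Turning a line by many projections through small angles is classical; see, for example, Kopecká and Paszkiewicz [12]. Approximation by successive maxima and minima with affine functions was used by Hanin and Sellke [13] for narrow neural networks.

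Section 2 collects the lemmas we need. Section 3 proves the alternative and computes the thresholds for ellipsoids. Section 4 gives examples with only two or three sets.

## 2 Preliminaries

We use the following notation:

- $v\otimes v$ is the operator $h\mapsto\langle v,h\rangle v$.
- Inequalities between self-adjoint operators refer to their quadratic forms.
- $\operatorname{Fix}T$ is the fixed point set of $T$, and $s^+=\max\{s,0\}$.

A function $c:H\to\mathbb R$ is called *admissible* if it is convex and twice continuously differentiable, takes a negative value, and has a bounded level set $\{c\le0\}$. Then $\nabla c\ne0$ on $\{c\ge0\}$, so $G_c$ is continuous.

A *similarity* is a map $Sx=a+tOx$ with $t>0$ and $O$ orthogonal. A *copy* of $c$ is a function $c\circ S^{-1}$. By (1.1),

$$G_{c\circ S^{-1}}=SG_cS^{-1},\qquad G_{tc}=G_c\quad(t>0).\tag{2.1}$$

The mapping $T$ in (1.2) is called the *sweep* of the family $c_1,\dots,c_m$.

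Our first lemma extends the one-dimensional criterion of [11].

**Lemma 2.1** *Let $c$ be admissible. At a point $x$ with $c(x)>0$, put*

$$\nu=\frac{\nabla c}{\|\nabla c\|},\qquad R=I-2\nu\otimes\nu,\qquad M=I-\nu\otimes\nu-\frac{c}{\|\nabla c\|^2}\nabla^2c.$$

*Then $DG_c(x)=RM$. The mapping $G_c$ is nonexpansive if and only if $M\ge-I$ at all such points, that is,*

$$c\nabla^2c+\nabla c\otimes\nabla c\le2\|\nabla c\|^2I\quad\text{on }\{c>0\}.\tag{2.2}$$

*If (2.2) fails at $x$, then $\|DG_c(x)\|>1$.*

*Proof* Differentiating (1.1) gives

$$DG_c=I-\nu\otimes\nu-\frac{c}{\|\nabla c\|^2}R\nabla^2c.$$

This equals $RM$, because $R(I-\nu\otimes\nu)=I-\nu\otimes\nu$. Here $R$ is orthogonal, and $M$ is self-adjoint with $M\le I$. Hence $\|DG_c(x)\|\le1$ exactly when $M\ge-I$. This proves the last assertion and the necessity of (2.2).

For sufficiency, any segment splits into its intersection with $\{c\le0\}$, where $G_c$ is the identity, and at most two other pieces. Apply the mean value inequality on those pieces and use continuity. $\square$

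**Lemma 2.2** *If $c$ is admissible, then $G_c$ maps every sufficiently large closed ball centered at $0$ into itself.*

*Proof* Fix $z$ with $c(z)<0$ and put $L=2|c(0)|$. If $c(x)\le L$, then $c(z+t(x-z))\le0$ for $t=-c(z)/(L-c(z))$. So $\{c\le L\}$ is bounded. Its image is also bounded, since $\|G_cx-z\|\le\|x-z\|$.

If $c(x)>L$, the inequality $\langle\nabla c(x),x\rangle\ge c(x)-c(0)$ gives

$$\|G_cx\|^2\le\|x\|^2-\frac{c(x)\,(c(x)-2c(0))}{\|\nabla c(x)\|^2}\le\|x\|^2.\qquad\square$$

**Lemma 2.3** [6] *Let $T:H\to H$ be nonexpansive with a fixed point. If (1.3) holds and $\sum_n|\lambda_{n+1}-\lambda_n|<\infty$, then the iterates $x^{n+1}=\lambda_nu+(1-\lambda_n)Tx^n$ converge strongly to $P_{\operatorname{Fix}T}u$.*

The initial guess plays no role here, since the distance between two orbits is multiplied by at most $1-\lambda_n$ at each step.

For a bounded, invertible, positive self-adjoint operator $A$, the *axis ratio* is $\rho=(\|A\|\,\|A^{-1}\|)^{1/2}$. We write

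$$K=\tfrac12(\rho+\rho^{-1}),\qquad k=\tfrac12(\rho-\rho^{-1}),$$

so that $K^2=1+k^2$ and $\rho=K+k$. The next lemma is a two-vector form of the Kantorovich inequality, which is the case $v=\nu$.

**Lemma 2.4** *For unit vectors $\nu,v$ and $\sigma=(1-\langle\nu,v\rangle^2)^{1/2}$,*

$$\langle A^{-1}\nu,\nu\rangle\langle Av,v\rangle\le(K+k\sigma)^2.$$

*In $\mathbb R^d$, $d\ge2$, equality is attained for every $\sigma\in[0,1]$.*

*Proof* Scale $A$ so that its spectrum lies in $[\rho^{-1},\rho]$. Then $A^{-1}\le2KI-A$ and $\|A-KI\|\le k$. Since $\|v+\nu\|\,\|v-\nu\|=2\sigma$,

$$\langle A^{-1}\nu,\nu\rangle+\langle Av,v\rangle\le2K+\langle(A-KI)(v+\nu),v-\nu\rangle\le2(K+k\sigma).$$

The arithmetic-geometric mean inequality gives the bound. For equality, take orthonormal vectors with $Ae_1=\rho^{-1}e_1$ and $Ae_2=\rho e_2$, and set

$$\nu=\sqrt{\tfrac{1+\sigma}2}\,e_1+\sqrt{\tfrac{1-\sigma}2}\,e_2,\qquad v=\sqrt{\tfrac{1-\sigma}2}\,e_1+\sqrt{\tfrac{1+\sigma}2}\,e_2.\tag{2.3}$$

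Both factors then equal $K+k\sigma$. $\square$

## 3 The iterative algorithm without a common point

We first treat copies of an arbitrary admissible function and then turn to ellipsoids.

**Algorithm 3.1** [4] Given admissible functions $c_1,\dots,c_m$, an anchor $u$, an initial guess $x^0$ and parameters $(\lambda_n)$, generate $(x^n)$ by (1.2).

**Theorem 3.2** *Let $c$ be admissible on $\mathbb R^d$, $d\ge2$.*

(i) *Suppose that (2.2) holds and that $(\lambda_n)$ is nonincreasing and satisfies (1.3). Then, for every finite family of copies of $c$ and all $u,x^0$, the set $\operatorname{Fix}T$ is nonempty and Algorithm 3.1 converges to $P_{\operatorname{Fix}T}u$.*

(ii) *Suppose that (2.2) fails. Then, for every continuous $f:\mathbb R\to\mathbb R$ and every unit vector $e$, the mapping $x\mapsto f(\langle x,e\rangle)e$ is a locally uniform limit of sweeps of finite families of copies of $c$.*

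*Proof* In case (i), $T$ is nonexpansive by Lemma 2.1 and (2.1). It has a fixed point by Lemma 2.2 and Brouwer's theorem, so Lemma 2.3 applies.

For (ii), write $G=G_c$. Let $\mathcal S$ be the closure of the set of sweeps of copies of $c$ under locally uniform convergence. Its elements are continuous. It is closed under composition and, by (2.1), under conjugation by similarities. All limits of mappings below are locally uniform.

Firstly, $\mathcal S$ contains all projections onto half-spaces and lines. Take $z$ with $c(z)=0$ and put $\nu=\nabla c(z)/\|\nabla c(z)\|$. By (1.1),

$$t\bigl(G(z+x/t)-z\bigr)\longrightarrow x-\langle x,\nu\rangle^+\nu\qquad(t\to\infty).$$

The left side is a conjugate of $G$. Thus $\mathcal S$ contains one half-space projection, and hence all of them. A hyperplane projection is a product of two half-space projections. A projection onto a line is a product of $d-1$ hyperplane projections.

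Secondly, for all points $a,b$ and unit vectors $v,w$, the set $\mathcal S$ contains

$$x\longmapsto b+\langle x-a,v\rangle w.\tag{3.1}$$

Suppose that $a=b$. Divide a great circle arc of length $\gamma$ from $v$ to $w$ into $N$ equal parts. Project successively onto the $N+1$ lines through $a$ with the resulting directions. The product is

$$x\longmapsto a+\cos^N(\gamma/N)\langle x-a,v\rangle w,$$

which tends to (3.1). For general $a,b$, choose a unit vector $v'\perp b-a$. Turn $v$ to $v'$ at $a$, project onto $b+\mathbb Rv'$, and turn $v'$ to $w$ at $b$. The composition is (3.1).

Thirdly, we obtain a dilation. By Lemma 2.1 there are a point $z$ with $c(z)>0$ and unit vectors $v,w$ such that $DG(z)v=\mu w$ with $\mu>1$. Apply the following elements of $\mathcal S$ in order:

$$x\mapsto tz+\langle x,e\rangle v,\qquad x\mapsto tG(x/t),\qquad x\mapsto\langle x-tGz,w\rangle e.$$

As $t\to\infty$, their composition tends to $x\mapsto\mu\langle x,e\rangle e$. Fix a unit vector $e'\perp e$. Taking powers and using (3.1), we find that

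$$\bigl(x\mapsto\varepsilon^{-1}\langle x,e'\rangle e\bigr)\in\mathcal S\qquad\text{for }\varepsilon=\mu^{-N},\ N\ge1.\tag{3.2}$$

Next, we bend a line into a graph. Let $\ell(s)=\alpha s+\beta$. The projection onto the half-space $\{x:\langle x,e'\rangle\le\varepsilon\ell(\langle x,e\rangle)\}$ preserves the plane spanned by $e,e'$. In the coordinates $x=se+\varepsilon ye'$, it is

$$(s,y)\longmapsto\left(s+\frac{\varepsilon^2\alpha\,(y-\ell(s))^+}{1+\varepsilon^2\alpha^2},\ y-\frac{(y-\ell(s))^+}{1+\varepsilon^2\alpha^2}\right).$$

As $\varepsilon\to0$, this tends to $(s,\min\{y,\ell(s)\})$. The opposite half-space gives $(s,\max\{y,\ell(s)\})$.

Suppose that $g$ is obtained from the zero function by finitely many successive minima or maxima with affine functions. Apply the projection onto $\mathbb Re$, then the corresponding half-space projections, and then (3.2). Letting $N\to\infty$ shows that $x\mapsto g(\langle x,e\rangle)e$ belongs to $\mathcal S$.

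Finally, such functions $g$ approximate $f$ on any compact interval. We may assume that $f$ is $L$-Lipschitz there, with $L>0$. On each cell of a fine partition, join the endpoint values of $f$ by a piece of slope $L$ and a piece of slope $-L$. This gives a uniform approximation $g$ with consecutive affine pieces $\ell_1,\dots,\ell_N$.

Let $g_j$ agree with $g$ before the $j$th piece and with $\ell_j$ from there on. Then $g_1=\ell_1=\max\{\min\{0,\ell_1\},\ell_1\}$ and $g_N=g$. The function $g_j$ is $L$-Lipschitz and meets $\ell_{j+1}$ at the next breakpoint. Therefore $g_{j+1}=\min\{g_j,\ell_{j+1}\}$ if $\ell_{j+1}$ has slope $-L$, and $g_{j+1}=\max\{g_j,\ell_{j+1}\}$ otherwise. So $g$ has the required form. $\square$

The anchor does not suppress these dynamics. The next statement covers every sequence satisfying (1.3), as well as the cyclic subgradient projection method, for which $\lambda_n\equiv0$.

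**Corollary 3.3** *Let $c$ be admissible on $\mathbb R^d$, $d\ge2$, and suppose that (2.2) fails. Fix $u$, a unit vector $e$, and parameters $\lambda_n\ge0$ with $\sup_n\lambda_n<1$.*

(i) *For every bounded set $B$ and every integer $N\ge2$, there are a finite family of copies of $c$ and disjoint compact intervals $I_0,\dots,I_{N-1}$ such that*

$$\langle x^n-u,e\rangle\in I_{n\bmod N}\qquad\text{for all }x^0\in B,\ n\ge1.$$

*In particular, Algorithm 3.1 diverges from every point of $B$.*

(ii) *Put $J_0=[-2,-1]$ and $J_1=[1,2]$. There is a finite family of copies of $c$ such that, for every sequence $(\omega_n)$ of zeros and ones, some $x^0$ gives $\langle x^n-u,e\rangle\in J_{\omega_n}$ for all $n\ge0$.*

*Proof* Translate so that $u=0$. Put $\beta=\inf_n(1-\lambda_n)>0$, and take $b\ge2$ such that, in (i), $B$ lies in the ball of radius $b$ about $0$.

Given a bounded continuous $f$, let $D$ be the closed ball of radius $b+1+\sup|f|$ about $0$. By Theorem 3.2, some sweep satisfies $\|Tx-f(\langle x,e\rangle)e\|\le1$ on $D$. Orbits starting in $D$ stay there, and $s_n=\langle x^n,e\rangle$ satisfies

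$$s_{n+1}\in(1-\lambda_n)\,[f(s_n)-1,\ f(s_n)+1].\tag{3.3}$$

For (i), choose $t_0<\dots<t_{N-1}$ so that the intervals $I_j=[\beta(t_j-1),t_j+1]$ are disjoint and lie to the right of $b$. Take $f=t_1$ on $[-b,b]$ and $f=t_{(j+1)\bmod N}$ on $I_j$. Then (3.3) gives the assertion by induction.

For (ii), take $f(\pm1)=-L$ and $f(\pm2)=L$, where $\beta(L-1)\ge2$. Put $x^0=se$ with $s\in[-2,2]$, so that each $s_n$ is a continuous function of $s$. Suppose that the image of a compact interval under $s_n$ contains $[-2,2]$. Then $s_n$ maps some compact subinterval onto $J_{\omega_n}$. By (3.3) and the intermediate value theorem, the image of this subinterval under $s_{n+1}$ again contains $[-2,2]$. Starting with $n=0$, we obtain nested compact intervals. Any common point gives the required orbit. $\square$

We now consider ellipsoids. Let $r=\langle Ax,x\rangle^{1/2}$, and let $c=\varphi(r)$ be admissible with level set $\{r\le1\}$. For $r>1$, put $\psi=\varphi/\varphi'$. We have

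$$\nabla^2r=\frac{A-\nabla r\otimes\nabla r}{r},\qquad\|\nabla r\|^{-2}=\langle A^{-1}\nu,\nu\rangle,\qquad\frac{\varphi\varphi''}{(\varphi')^2}=1-\psi'.$$

The operator $M$ of Lemma 2.1 therefore satisfies

$$I-M=\frac\psi r\langle A^{-1}\nu,\nu\rangle A+\Bigl(2-\psi'-\frac\psi r\Bigr)\nu\otimes\nu.\tag{3.4}$$

For the quadratic constraint $c=r^2-1$, this becomes

$$I-M=\frac\theta2\langle A^{-1}\nu,\nu\rangle A+\nu\otimes\nu,\qquad\theta=\frac{c}{1+c}\in(0,1).\tag{3.5}$$

**Theorem 3.4** *In a real Hilbert space, let $c_i(x)=\langle A_i(x-a_i),x-a_i\rangle-1$ for $i=1,\dots,m$, where each $A_i$ has axis ratio at most $\rho_*$. If $C=\emptyset$, then $T$ has a unique fixed point $p$, and Algorithm 3.1 converges strongly to $p$ for all $u,x^0$ and every sequence $\lambda_n\to0$ in $[0,1)$. Together with [4], this gives strong convergence under (1.3) whether or not $C$ is empty.*

*Proof* Firstly, we estimate one projector. The assumption $\rho\le\rho_*$ means that $K^2+k^2\le2$. Put $W=\frac12\langle A^{-1}\nu,\nu\rangle A+\nu\otimes\nu$. For a unit vector $v$, Lemma 2.4 and the Cauchy-Schwarz inequality give

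$$\frac18\le\frac1{2\rho^2}\le\langle Wv,v\rangle\le\frac12(K^2+k^2)(1+\sigma^2)+1-\sigma^2\le2.$$

By (3.5), $I-M=\theta W+(1-\theta)\nu\otimes\nu$. Hence

$$\|DG_{c_i}(x)\|\le\max\{\theta,\ 1-\theta/8\}<1\qquad(x\notin C^i).\tag{3.6}$$

In particular, every $G_{c_i}$ is nonexpansive.

Secondly, we use $C=\emptyset$. For $x\in H$, write $y_0=x$ and $y_i=G_{c_i}y_{i-1}$. We claim that there is $\delta>0$ with

$$\max_i c_i(y_{i-1})\ge\delta\qquad\text{for every }x\in H.\tag{3.7}$$

Otherwise there is a sequence of points $x$ along which $c_i(y_{i-1})^+\to0$ for all $i$. It is bounded, by the case $i=1$. Since $\|\nabla c_i\|$ is bounded away from zero outside $C^i$, all the differences $y_i-y_{i-1}$ tend to zero. By weak lower semicontinuity, a weak cluster point of the sequence lies in every $C^i$. This contradiction proves (3.7).

Finally, let $D$ be a closed ball which contains $u,x^0$ and is invariant under every $G_{c_i}$, as in Lemma 2.2. The functions $c_i$ are bounded on $D$. By (3.6) and (3.7), there is $\kappa<1$ such that, for each $x\in D$, some factor $G_{c_i}$ is $\kappa$-Lipschitz near $y_{i-1}$. So $T$ is locally $\kappa$-Lipschitz on $D$, and hence a $\kappa$-contraction of this convex set.

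Thus $T$ has exactly one fixed point $p$ in $D$. It is unique in $H$ because $D$ can be arbitrarily large. The inequality

$$\|x^{n+1}-p\|\le\kappa\|x^n-p\|+\lambda_n\|u-p\|$$

gives $x^n\to p$. $\square$

The limit $p$ certifies that $C$ is empty, because the linearized constraints in the sweep starting at $p$ have no common solution. Indeed, a common solution $z$ would give $\|y_i-z\|^2\le\|y_{i-1}-z\|^2-\|y_i-y_{i-1}\|^2$. Since $y_m=y_0=p$, every step would vanish, and $p$ would belong to $C$.

The next theorem shows that $\rho_*$ is sharp. It also determines how much is gained by describing the same ellipsoid with another function of $r$.

**Theorem 3.5** *Let $E=\{r\le1\}$ be an ellipsoid with axis ratio $\rho$ in $\mathbb R^d$, $d\ge2$.*

(i) *For $q\ge2$, the function $c=r^q-1$ satisfies (2.2) if and only if*

$$\rho\le\sqrt{2-1/q}+\sqrt{1-1/q}.$$

*For $q=2$, the right side is $\rho_*$.*

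(ii) *Some admissible function $c=\varphi(r)$ with level set $E$ satisfies (2.2) if and only if $\rho<1+\sqrt2$.*

*Proof* For fixed $r>1$, the normal $\nu$ ranges over all unit vectors. By (3.4) and Lemma 2.4, condition (2.2) is equivalent to

$$\frac\psi r(K+k\sigma)^2+\Bigl(2-\psi'-\frac\psi r\Bigr)(1-\sigma^2)\le2\qquad(r>1,\ 0\le\sigma\le1).\tag{3.8}$$

For $c=r^q-1$, put $\theta=1-r^{-q}$. The two coefficients in (3.8) are $\theta/q$ and $1+(q-2)\theta/q$, and both are nondecreasing in $\theta$. Letting $\theta\to1$, we see that (3.8) is equivalent to

$$\frac{(K+k\sigma)^2}{1+(q-1)\sigma^2}\le2\qquad(0\le\sigma\le1).$$

By the Cauchy-Schwarz inequality, the maximum of the left side is $K^2+k^2/(q-1)$. It is attained at $\sigma=k/((q-1)K)<1$. The condition is thus $k^2\le1-1/q$. Since $\rho=\sqrt{1+k^2}+k$, this proves (i). Taking $q$ large proves the sufficiency in (ii).

Now let $\rho\ge1+\sqrt2$, so that $k\ge1$ and $K\ge\sqrt2$, and suppose that (3.8) holds. Convexity and $\varphi(1)=0$ give $0<\psi\le r-1$. Thus $h=\psi/r$ takes values in $(0,1)$. Substituting $\psi'=h+rh'$ in (3.8), we get

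$$(1-\sigma^2)\,rh'\ge h\bigl((K+k\sigma)^2-2+2\sigma^2\bigr)-2\sigma^2\ge2h\sigma-2\sigma^2.$$

The choice $\sigma=h/2$ yields $rh'\ge h^2/2$, that is, $(1/h)'\le-1/(2r)$. Then $1/h$ is negative for large $r$, a contradiction. $\square$

For the ellipsoid with semiaxes $2,3,4$ in [4], Corollary 3.3 applies to the quadratic constraint used there. For the equivalent constraint $r^4-1\le0$ the threshold is $(\sqrt7+\sqrt3)/2>2$, and Theorem 3.2(i) applies instead.

**Remark 3.6** Constant under-relaxation cannot pass $1+\sqrt2$ either. Let $c=r^2-1$ with $\rho>1+\sqrt2$. Fix $\alpha\in(0,1]$ and replace every projector $G$ by $G^\alpha=(1-\alpha)I+\alpha G$. By (3.5) and Lemma 2.4 with $\sigma=0$, there is a point where $\langle DG\,\nu,\nu\rangle=\theta K^2/2>1$. At that point $\|DG^\alpha\|>1$. The first step in the proof of Theorem 3.2(ii) now produces $x\mapsto x-\alpha\langle x,\nu\rangle^+\nu$, whose powers tend to the half-space projection. The rest of that proof and Corollary 3.3 are unchanged.

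## 4 Examples

Theorem 3.2(ii) gives no bound on the number or the sizes of the copies. Here we use only two or three ellipsoids, always given by their quadratic equations. The first two examples show that $\rho_*$ remains sharp for congruent sets. We need the following version of the standard stable manifold argument.

**Lemma 4.1** *Let $T$ be a sweep of quadratic ellipsoidal constraints in $\mathbb R^d$ which is continuously differentiable near a fixed point $p$. Suppose that $J=DT(p)$ preserves a subspace $U\ne\{0\}$ and its orthogonal complement, and that for some $\mu>1$,*

$$\|Jh\|\ge\mu\|h\|\quad(h\in U),\qquad\|Jh\|\le\|h\|\quad(h\in U^\perp).$$

*Then, for every $u$ and every sequence $\lambda_n\to0$ in $[0,1)$, the set of $x^0$ for which $x^n\to p$ has Lebesgue measure zero.*

*Proof* Put $\varepsilon=(\mu-1)/4$. Take a closed ball $V$ about $p$ on which $\|DT-J\|\le\varepsilon$. For $x,y\in V$, write $h=x-y$ and $h'=Tx-Ty$. If $\|P_Uh\|\ge\|P_{U^\perp}h\|$, then $\|h'-Jh\|\le2\varepsilon\|P_Uh\|$, and so

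$$\|P_Uh'\|\ge(1+2\varepsilon)\|P_Uh\|\ge\|P_{U^\perp}h'\|.\tag{4.1}$$

Let $Z_N$ be the closed set of points whose orbit, started at time $N$, stays in $V$. For large $n$ we have $(1-\lambda_n)(1+2\varepsilon)\ge1+\varepsilon$. If two points of $Z_N$ differed by a nonzero element of $U$, iteration of (4.1) would make the distance between their orbits unbounded. Thus $Z_N$ meets each translate of $U$ at most once. By Fubini's theorem it is a null set.

Each $G_{c_i}$ is the identity on $C^i$ and a rational mapping outside it. Its Jacobian determinant is not identically zero there: by (3.5), $M$ is invertible when $\nu$ is an eigenvector of $A_i$ and $\theta$ is small. So $G_{c_i}$ is a local diffeomorphism off a null set, and preimages of null sets under it are null. The same holds for each step of (1.2). An orbit converging to $p$ has $x^N\in Z_N$ for some $N$, which proves the lemma. $\square$

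**Example 4.2** *Let $E\subset\mathbb R^d$, $d\ge2$, be any ellipsoid with axis ratio greater than $\rho_*$. There are a mirror image of $E$ and an anchor $u\in\operatorname{Fix}T$ such that, under (1.3), the iterates for these two sets converge to $u$ when $x^0=u$, but fail to converge to $u$ for almost every $x^0$. Thus there is no limit independent of the initial guess.*

Let $c$ define $E$ and put $G=G_c$. By Theorem 3.5, $M$ has an eigenvalue below $-1$ at some point $p\notin E$. Let $S$ be the reflection in the perpendicular bisector of $[p,Gp]$. Its linear part is $R$. For $c_1=c$ and $c_2=c\circ S$, we have

$$T=(SG)^2,\qquad SGp=p,\qquad DT(p)=M^2.$$

Take $u=p$. The orbit of $x^0=p$ is constant. Lemma 4.1 applies with $U$ the sum of the eigenspaces of $M$ for eigenvalues below $-1$.

**Example 4.3** *For every $\bar\rho>\rho_*$, there are three congruent ellipsoids in $\mathbb R^3$ with axis ratio less than $\bar\rho$ such that, for every $u$ and every sequence $\lambda_n\to0$ in $[0,1)$, Algorithm 3.1 diverges for almost every $x^0$.*

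Any limit of the iterates is a fixed point of $T$. It therefore suffices to construct a sweep with a single fixed point at which Lemma 4.1 applies.

Firstly, we choose the ellipsoid. Let $A_\rho=\operatorname{diag}(\rho^{-1},\rho,1)$ and $c(x)=\langle A_\rho x,x\rangle-\varepsilon$. Let $\nu$ and $v_*$ be the vectors in (2.3) for $\sigma=1/\sqrt3$. At $p=A_\rho^{-1}\nu$ the unit normal is $\nu$. For $0<\varepsilon<1$, formula (3.5) holds there with $\theta=1-\varepsilon/\langle A_\rho p,p\rangle$, and gives

$$\langle(I-M)v_*,v_*\rangle=\frac\theta2\Bigl(K+\frac k{\sqrt3}\Bigr)^2+\frac23.$$

The right side equals $2$ for $\rho=\rho_*$ and $\theta=1$, and is strictly increasing in $\rho$. We can therefore choose $\rho_j\downarrow\rho_*$ and $\varepsilon_j\downarrow0$ so that the least eigenvalue $\mu_j$ of $M$ is below $-1$. Denote the corresponding projectors, points and matrices by $G_j$, $p_j$ and $M_j$, and let $p_*=\lim p_j\ne0$.

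For $\rho=\rho_*$ one has $\frac12\langle A_\rho^{-1}\nu,\nu\rangle A_\rho=\operatorname{diag}(1-\sigma,1+\sigma,\sqrt{2/3})$. Hence

$$M_j\longrightarrow-v_*\otimes v_*+\bigl(1-\sqrt{2/3}\bigr)e_3\otimes e_3.$$

For large $j$, the eigenvalue $\mu_j$ is thus simple, and the other two eigenvalues have modulus at most $1/2$. Since $\langle v_*,\nu\rangle^2=2/3$, a unit eigenvector $v_j$ for $\mu_j$ has $\gamma_j^2<3/4$, where $\gamma_j=\langle v_j,\nu\rangle$.

Secondly, we place three copies. As $\sqrt{1-\gamma_j^2}>|\gamma_j|/\sqrt3$, there is an orthonormal basis $\nu,w_j,w_j'$ with $\langle v_j,w_j\rangle=\gamma_j/\sqrt3$. In the plane spanned by $\nu,w_j$, the components of $Rv_j$ and $v_j$ are $\gamma_j(-1,1/\sqrt3)$ and $\gamma_j(1,1/\sqrt3)$. They form an angle of $2\pi/3$. So a rotation $O_j$ of order three about $w_j'$ satisfies $O_jRv_j=v_j$. Define

$$S_jx=p_j+O_j(x-G_jp_j).$$

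Since $p_j-G_jp_j$ is parallel to $\nu$, the map $S_j$ preserves the $w_j'$-coordinate. It is therefore a rotation about a line, and $S_j^3=I$.

The sweep of the three constraints $c$, $c\circ S_j$, $c\circ S_j^2$ is $T_j=(S_jG_j)^3$. It fixes $p_j$, and $DT_j(p_j)=(O_jRM_j)^3$. This derivative multiplies $v_j$ by $\mu_j^3<-1$. It also preserves $v_j^\perp$ and has norm at most $1/8$ there. Thus Lemma 4.1 applies at $p_j$, and

$$\|(I-DT_j(p_j))h\|\ge\tfrac78\|h\|\qquad(h\in\mathbb R^3).\tag{4.2}$$

Finally, we show that $p_j$ is the only fixed point for some arbitrarily large $j$. Put

$$G_*x=x-\frac{\langle A_{\rho_*}x,x\rangle}{2\|A_{\rho_*}x\|^2}A_{\rho_*}x\quad(x\ne0),\qquad G_*0=0.$$

On compact sets avoiding $0$, the maps $G_j$ converge to $G_*$ together with their first derivatives. Since $\|G_jx\|\le\|x\|$, they also converge locally uniformly on $\mathbb R^3$. The map $G_*$ is nonexpansive by Theorem 3.5, because it is also the limit of the projectors with $\rho=\rho_*$ and $\varepsilon\to0$.

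Pass to a subsequence along which $S_j\to S_*$, and put $T_*=(S_*G_*)^3$. Then $T_j\to T_*$ locally uniformly, with first derivatives near $p_*$. By (4.2), there is a ball $V$ about $p_*$ on which $I-T_*$ and, for all large $j$, $I-T_j$ are injective. So $p_*$ is an isolated fixed point of $T_*$. The fixed point set of a nonexpansive map is convex, and therefore $\operatorname{Fix}T_*=\{p_*\}$.

For large $j$ and $\|x\|\ge1$, we have $\rho_j\le2$ and $\theta\ge1/2$ at $x$. Consequently

$$\|G_jx\|^2=\|x\|^2-\Bigl(\theta-\frac{\theta^2}4\Bigr)\frac{\langle A_{\rho_j}x,x\rangle^2}{\|A_{\rho_j}x\|^2}\le\frac{57}{64}\|x\|^2.$$

Thus $\|T_jx\|\le0.95^3\|x\|+b$ for all $x$, with $b$ independent of $j$, and the sets $\operatorname{Fix}T_j$ are uniformly bounded. Any cluster point of a sequence of their elements, as $j\to\infty$, is fixed by $T_*$. Hence $\operatorname{Fix}T_j\subset V$ for large $j$, and injectivity gives $\operatorname{Fix}T_j=\{p_j\}$.

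**Example 4.4** *For every $\rho>2$, there are an ellipse with axis ratio $\rho$ and a disc in $\mathbb R^2$ such that, for every $u$ and every sequence $\lambda_n\to0$ in $[0,1)$, Algorithm 3.1 diverges for almost every $x^0$.*

Choose $\xi>1$ so that $\tau=(1-\xi^{-2})/2$ satisfies $\rho^2\tau>2$, and put $\eta=(\xi+\xi^{-1})/2$. For large $b$, take

$$c_1(x)=x_1^2+\rho^2x_2^2-1,\qquad c_2(x)=(x_1-b)^2+x_2^2-(b-\xi)^2+(\xi-\eta)^2.$$

The level sets lie in $\{x_1\le1\}$ and $\{x_1\ge\xi\}$, so they are disjoint. The two projectors send $p=(\xi,0)$ to $(\eta,0)$ and back. With $\tau'=(\xi-\eta)/(b-\eta)$, Lemma 2.1 and (3.5) give

$$DT(p)=\operatorname{diag}\bigl(\tau\tau',\ (1-\rho^2\tau)(1-\tau')\bigr).$$

For large $b$, the first entry lies in $(0,1)$ and the second is below $-1$. So Lemma 4.1 applies.

It remains to check that $p$ is the only fixed point. In any sweep, the first projector multiplies $x_2$ by a factor at most $1$, and the second multiplies it by a factor in $(1/2,1]$. The factors are not both $1$, because the sets are disjoint. Their product is less than $1$, so every fixed point lies on the $x_1$-axis. Both projectors restrict to nonexpansive maps of that axis. The fixed points thus form an interval, in which $p$ is isolated.

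Theorem 3.4 and Example 4.3 show that $\rho_*$ is the exact threshold for convergence with three ellipsoids in $\mathbb R^3$. With two ellipsoids, Example 4.2 shows that it is the exact threshold for convergence to a limit independent of $x^0$. We do not know whether two ellipsoids with axis ratios at most $2$ can make the iterates diverge.

## References

1. Polyak, BT: Minimization of unsmooth functionals. USSR Comput. Math. Math. Phys. **9**, 14-29 (1969)
2. Censor, Y, Lent, A: Cyclic subgradient projections. Math. Program. **24**, 233-235 (1982)
3. Fukushima, M: A relaxed projection method for variational inequalities. Math. Program. **35**, 58-70 (1986)
4. He, S, Zhao, Z, Luo, B: A simple algorithm for computing projection onto intersection of finite level sets. J. Inequal. Appl. (2014)
5. Gubin, LG, Polyak, BT, Raik, EV: The method of projections for finding the common point of convex sets. USSR Comput. Math. Math. Phys. **7**, 1-24 (1967)
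6. Wittmann, R: Approximation of fixed points of nonexpansive mappings. Arch. Math. **58**, 486-491 (1992)
7. Censor, Y, Zaknoon, M: Algorithms and convergence results of projection methods for inconsistent feasibility problems: a review. arXiv:1802.07529
8. Cominetti, R, Roshchina, V, Williamson, A: A counterexample to De Pierro's conjecture on the convergence of under-relaxed cyclic projections. arXiv:1801.03216
9. Butnariu, D, Censor, Y, Gurfil, P, Hadar, E: On the behavior of subgradient projections methods for convex feasibility problems in Euclidean spaces. arXiv:0804.3647
10. Bauschke, HH, Wang, C, Wang, X, Xu, J: On the finite convergence of a projected cutter method. arXiv:1405.2877
11. Bauschke, HH, Wang, C, Wang, X, Xu, J: On subgradient projectors. SIAM J. Optim. **25**, 1064-1082 (2015)
12. Kopecká, E, Paszkiewicz, A: Strange products of projections. arXiv:1508.05029
13. Hanin, B, Sellke, M: Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278
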